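# The Cost of Approximating the Haar Distribution on the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many nonlinear real operations are needed to generate a $p\times p$ random matrix whose law is close, in Wasserstein distance, to the Haar distribution on $\mathcal O_p$. Let $\omega$ be the exponent of matrix multiplication. Suppose first that the output is exactly orthogonal. Then a correlation of only $p^{-o(1)}$ with a Haar matrix, under the best coupling, costs $p^{\omega-o(1)}$ operations under either of two conditions. One is that the generator has degree $\exp(p^{o(1)})$, with limited branching and few non-rational steps. The other is that it is a Sobolev function of normal variables with mean square sensitivity $p^{o(1)}$. The exponent $\omega$ is attained.

Next, consider polynomials in normal variables, whose values need not be orthogonal. Fix a small relative error $\varepsilon$ and a degree bound between $C\log(1/\varepsilon)$ and $c\varepsilon^{-1/4}$. The least cost is then, up to factors depending on $\varepsilon$, the bilinear cost of multiplying two normal matrices with relative error $1/2$. We also find the exponent of the cost of a given number of degrees of freedom for $p\times q$ orthonormal frames with $q\le p/2$.

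## 1. Introduction and Summary

This paper concerns the arithmetic needed to simulate, even roughly, the Haar distribution on the orthogonal group $\mathcal O_p$. Eaton and Muirhead (2008) build a Haar matrix of order $p$ from one of order $p-2$ and two reflections. Iterating their step takes of order $p^3$ operations, as do the methods of Stewart (1980) and Anderson, Olkin and Underhill (1987). A fast QR factorization of a normal matrix takes $p^{\omega+o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication; see Demmel, Dumitriu and Holtz (2007). Less work suffices if one wants only the eigenvalues (Fasi and Robol (2020)) or a few matrix-vector products (Lu (2021)).

When the whole matrix is wanted, it is natural to settle for an approximation, such as a product of simple random rotations; see Sloane (1983). Oliveira (2009) shows that Kac's walk needs between order $p^2$ and order $p^2\log p$ plane rotations to come close in Wasserstein distance. His lower bound counts randomness, so it cannot exceed the size of the output. We show that, for wide classes of generators, even a very poor approximation requires matrix multiplication.

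To state the results, let $p\ge2$ and $1\le q\le p$, and set
$$\mathcal F_{p,q}=\{x\in\mathbb R^{p\times q}\mid x'x=I_q\},$$
so that $\mathcal F_{p,p}=\mathcal O_p$. Let $\Gamma$ consist of the first $q$ columns of a Haar matrix. For vectors, matrices and multilinear maps, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm of the coefficient arrays. The operator norm is $\|\cdot\|_{op}$, and $\|\cdot\|_*$ is the sum of the singular values. The letters $c$ and $C$ denote positive absolute constants. For a random $p\times q$ matrix $X$, put
$$\mathcal W(X)=\min\,(E\|X-\Gamma\|^2)^{1/2},\qquad \eta(X)=\max\,q^{-1}E\langle X,\Gamma\rangle,$$
where both extrema are over all couplings of $\mathcal L(X)$ and $\mathcal L(\Gamma)$. If $X\in\mathcal F_{p,q}$, then $\mathcal W(X)^2=2q(1-\eta(X))$. Thus $\eta(X)>0$ says only that $X$ approximates $\Gamma$ better than a constant frame does.

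A *program of cost $s$* takes an input $t$ in an open set $U\subseteq\mathbb R^m$ and computes
$$y_j=f_j(a_j,b_j),\qquad j=1,\dots,s. \tag{1.1}$$
Here $a_j$ and $b_j$ are affine functions of $t,y_1,\dots,y_{j-1}$, and $f_j$ is any $C^\infty$ function on an open subset of the plane. The output $\phi(t)\in\mathbb R^{p\times q}$ is an affine function of $t,y_1,\dots,y_s$. So a product, quotient, root or sine costs one unit, and affine operations are free. The number of *degrees of freedom* of the program is the largest rank of the derivative $D\phi(t)$.

A *generator* is a countable list of programs $\phi_i$, together with a random index $\kappa$ and a random input $Z$ in the domain of $\phi_\kappa$. The joint law of $(\kappa,Z)$ is arbitrary, so random numbers and branching are also free. The output is $X=\phi_\kappa(Z)$, and $S$ denotes the cost of $\phi_\kappa$. The generator is *orthogonal* if every $\phi_i$ maps its domain into $\mathcal F_{p,q}$.

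A program has *type $(\Delta,r)$*, where $\Delta\ge1$, if $U$ is connected and each entry of its output can be written
$$\phi_{ij}(t)=P_{ij}(t,g(t))\big/P_0(t,g(t)). \tag{1.2}$$
Here $g:U\to\mathbb R^r$ is real analytic, the $P$'s are polynomials of degree at most $\Delta$, and the denominator has no zero. The Gram–Schmidt process has type $(O(q^2),q)$ on each of the at most two components of its domain. A product of polynomially many reflections, rationally parametrized plane rotations and fixed orthogonal matrices has type $(p^{O(1)},0)$, however it is evaluated.

The *rank* of a bilinear map is the least number of terms in a representation $\sum_i\alpha_i(u)\beta_i(v)w_i$, with $\alpha_i,\beta_i$ linear forms. Its *border rank* is the least $n$ for which it is a limit of maps of rank at most $n$. Let $R_{p,k}$ and $\underline R_{p,k}$ be the rank and border rank of $(A_1,A_2)\mapsto A_1'A_2$ on $p\times k$ matrices. It is standard that
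$$p^\omega\le\underline R_{p,p}\le R_{p,p}=p^{\omega+o(1)},$$
and that rank and border rank also give the same exponent for rectangular shapes. See Bürgisser, Clausen and Shokrollahi (1997, Chapters 15 and 20).

**Theorem 1.1:** Consider an orthogonal generator with $\eta(X)\ge\eta>0$.

(i) Suppose it has at most $B$ programs, all of type $(\Delta,r)$, and that $\log B+(r+1)\log(p\Delta)\le c\eta^2pq$. Then
$$ES\ \ge\ \frac{c\,\eta^5}{\log^2(p\Delta)}\ \underline R_{p,q}.$$

(ii) Suppose instead that $Z$ is standard normal in some $\mathbb R^m$ and $\kappa$ is a function of $Z$. Write $X=F(Z)$, and suppose $F$ is weakly differentiable with $E\|DF(Z)\|^2\le Kq$, where $K\ge1$. Then
$$ES\ \ge\ c\,\eta^{16}K^{-6}\,\underline R_{p,q}.$$

The number $K$ measures sensitivity to the input. It equals 1 for a standard normal matrix divided by $\sqrt p$. Part (ii) places no limit on the degree or on the number of programs.

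For $q=p$, both bounds are $p^{\omega-o(1)}$ when $1/\eta$, $\log\Delta$ and $K$ are $p^{o(1)}$. Section A.2 gives a generator of cost $p^{\omega+o(1)}$ with $B=1$, type $(2p,0)$, $K=16$ and $\eta(X)\to1$. In either class, therefore, the exponent is $\omega$ for crude and for accurate approximations alike. Some hypothesis is needed: a table of $e^{Cpq}$ constant programs costs nothing and can have $\eta(X)\ge1/2$.

Our second result drops exact orthogonality. Let $R_p^*$ be the least rank of a bilinear map $\Theta$ such that
$$E\|\Theta(G_1,G_2)-G_1'G_2\|^2\le\tfrac14E\|G_1'G_2\|^2$$
for independent standard normal $p\times p$ matrices $G_1,G_2$. A *polynomial generator of degree $d\ge1$* is a single program on $\mathbb R^m$, with standard normal input, whose output entries are polynomials of degree at most $d$.

**Theorem 1.2:** Let $q=p$ and $0<\varepsilon\le1/2$.

(i) If $\varepsilon+1/p\le cd^{-4}$, then every polynomial generator of degree $d$ with $\mathcal W(X)\le\varepsilon\sqrt p$ has cost at least $cd^{-6}R_p^*$.

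(ii) For $p\ge p_0(\varepsilon)$, some polynomial generator of degree at most $C\log(1/\varepsilon)$ has $\mathcal W(X)\le\varepsilon\sqrt p$ and cost at most $C\varepsilon^{-2}\log(1/\varepsilon)R_p^*$.

Theorem 1.1 rests on the following deterministic result.

**Theorem 1.3:** (i) If a program of cost $s$ takes values in $\mathcal F_{p,q}$ and has $\nu$ degrees of freedom, then
$$s\ge\tfrac12\,\underline R_{p,\lfloor\nu/4p\rfloor}\qquad\text{and}\qquad s\ge\frac1{512}\Big(\frac{\nu}{pq}\Big)^2\underline R_{p,q}. \tag{1.3}$$

(ii) If $1\le k\le q\le p/2$ and $\delta>0$, some program with values in $\mathcal F_{p,q}$ has at least $kp/2$ degrees of freedom and cost $O_\delta(k^\delta R_{p,k})$.

So for $q\le p/2$, of order $kp$ degrees of freedom have the same cost exponent as a $k\times p$ by $p\times k$ matrix product. We do not claim that (1.3) is sharp when $q=p$ and $\nu$ is much smaller than $p^2$.

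The closest earlier lower bounds are those of Bürgisser, Karpinski and Lickteig (1991), who reduce matrix multiplication to problems such as finding an orthogonal basis for a given quadratic form. Reading a bilinear algorithm from second derivatives goes back to Strassen (1973). When $X$ has a density on $\mathcal O_p$, his method applies directly, since $D\phi$ then maps onto a whole tangent space. An approximation may be singular, and this raises two new problems. Matrix multiplication must be found inside an *arbitrary* large subspace of matrices, which is done in Section 2. Also, a weak statement about $\mathcal L(X)$ must be turned into a statement about derivatives, with no dependence on the number of inputs. This is done in Section 3. Theorem 1.2 is proved in Section 4.

Our bounds concern real arithmetic and not bit operations. They are relative to matrix multiplication, and exceed $p^2$ by a power only if $\omega>2$. The value of $\omega$ is never used; a preprint of OpenAI (2026) gives $\omega\le9/4$. We do not know whether $R_p^*$, which is at most $R_{p,p}$, also has exponent $\omega$.

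## 2. The Cost of Degrees of Freedom

We start with Strassen's observation, in the form needed here.

**Proposition 2.1:** For a program of cost $s$, the bilinear map $D^2\phi(t)$ has rank at most $2s$ at every $t$.

**Proof:** The chain rule applied to (1.1) gives
$$D^2y_j=\beta_j+(\partial_1f_j)D^2a_j+(\partial_2f_j)D^2b_j,$$
where $\beta_j(u,v)$ is the Hessian of $f_j$ evaluated on $(Da_ju,Db_ju)$ and $(Da_jv,Db_jv)$. Each $\beta_j$ is a sum of two products of linear forms. By induction, every $D^2y_j$ is a linear combination of $\beta_1,\dots,\beta_s$, and hence so is every entry of $D^2\phi(t)$. ∎

Write $J=D\phi(t)$ and $H=D^2\phi(t)$. Then
$$D^2(\phi'\phi)(u,v)=(Ju)'(Jv)+(Jv)'(Ju)+\phi'H(u,v)+H(u,v)'\phi. \tag{2.1}$$
For a linear subspace $T\subseteq\mathbb R^{p\times q}$, define $\Psi_T$ on $T\times T$ by
$$\Psi_T(A_1,A_2)=A_1'A_2+A_2'A_1.$$
If $\phi$ takes values in $\mathcal F_{p,q}$, the left side of (2.1) vanishes. Composing with a linear right inverse of $J$ on its range, we get
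$$\operatorname{rank}\Psi_T\le2s\quad\text{when $T$ is the range of $J$}. \tag{2.2}$$

We know nothing about $T$ except its dimension. The next result puts any such subspace in triangular form. The maximal rank argument is that of Flanders (1962).

**Proposition 2.2:** Set $T_1=T$. As long as $T_j\ne0$, choose $v_j\in\mathbb R^q$ to maximize the dimension of $T_jv=\{Av\mid A\in T_j\}$, and put
$$W_j=T_jv_j,\qquad T_{j+1}=\{A\in T_j\mid Av_j=0\}.$$
The construction ends after some number $\ell$ of steps. Moreover, $W_1\supseteq\dots\supseteq W_\ell$ and $\sum_j\dim W_j=\dim T$.

**Proof:** Since $\dim T_j-\dim T_{j+1}=\dim W_j>0$, only the inclusions need proof. Choose $A_1,\dots,A_w\in T_j$ so that the vectors $A_iv_j$ form a basis of $W_j$. Suppose $Av\notin W_j$ for some $A\in T_{j+1}$ and some $v$. For small $\theta\ne0$, the $w+1$ vectors
$$A_1(v_j+\theta v),\ \dots,\ A_w(v_j+\theta v),\quad \theta^{-1}A(v_j+\theta v)=Av$$
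are then linearly independent. This contradicts the choice of $v_j$. Hence $T_{j+1}v\subseteq W_j$ for all $v$. ∎

**Proposition 2.3:** If $k\ge1$ and $\dim T\ge4kp$, the border rank of $\Psi_T$ is at least $\underline R_{p,k}$.

**Proof:** Choose linear maps $\sigma_j:W_j\to T_j$ with $\sigma_j(x)v_j=x$. Note that $\sigma_j(x)v_i=0$ for $i<j$. For $x=(x_1,\dots,x_\ell)$ with $x_j\in W_j$, let
$$A_\theta(x)=\sum_j\theta^{-j}\sigma_j(x_j)\in T.$$
As $\theta\to0$,
$$\theta^iA_\theta(x)v_i=x_i+\sum_{j<i}\theta^{i-j}\sigma_j(x_j)v_i\longrightarrow x_i.$$
It follows that
$$\theta^{i+j}\,v_i'\,\Psi_T(A_\theta(x),A_\theta(y))\,v_j\longrightarrow x_i'y_j+y_i'x_j. \tag{2.3}$$
Border rank does not increase under limits, or under linear maps of the arguments and values. So it suffices to find matrix multiplication in the array on the right of (2.3).

Divide the indices into consecutive blocks of length $2k$. For each complete block, numbered $h=1,2,\dots$, let $V_h=W_{2kh}$. By Proposition 2.2, $V_h\subseteq W_j$ for every $j$ in that block. Let the $x_j$ in the first half of the block be arbitrary vectors $a_{h1},\dots,a_{hk}\in V_h$. Let the $y_j$ in the second half be arbitrary vectors $b_{h1},\dots,b_{hk}\in V_h$. Set all other $x_j$ and $y_j$ to zero.

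The array now contains all the numbers $a_{hi}'b_{hj}$. Summing over $h$ gives all inner products between two lists of $k$ arbitrary vectors in the external orthogonal sum of the $V_h$. That space has dimension $w=\sum_h\dim V_h$. Since the dimensions of the $W_j$ are nonincreasing and at most $p$,
$$4kp\le\dim T\le2kp+2kw.$$
Thus $w\ge p$, and restricting to a $p$-dimensional subspace gives the map defining $\underline R_{p,k}$. ∎

**Proof of Theorem 1.3:** Take $t$ where $J$ has rank $\nu$, and let $k=\lfloor\nu/4p\rfloor$. The first bound in (1.3) follows from (2.2) and Proposition 2.3, and is empty for $k=0$.

If $k\ge1$, then $\nu/8p\le k\le q$, so $\lceil q/k\rceil\le16pq/\nu$. Splitting both factors into groups of at most $k$ columns gives
$$\underline R_{p,q}\le\lceil q/k\rceil^2\,\underline R_{p,k}\le512\,(pq/\nu)^2s.$$
If $k=0$, note that $\Psi_T(A,A)\ne0$ for $A\ne0$, so (2.2) forces $\nu\le2s$. Since $\underline R_{p,q}\le pq^2$, we get $(\nu/pq)^2\underline R_{p,q}\le\nu^2/p\le4\nu\le8s$. This proves (i).

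For (ii), let the input be a $(p-q)\times k$ matrix $A$, and set
$$Y=\begin{pmatrix}I_k-A'A\\2A\end{pmatrix}(I_k+A'A)^{-1},\qquad \phi(A)=\begin{pmatrix}I_{q-k}&0\\0&Y\end{pmatrix}.$$
Then $Y'Y=I_k$, and $D\phi(0)$ has rank $(p-q)k\ge kp/2$. The upper block of $Y$ is $2(I_k+A'A)^{-1}-I_k$. So we need two products, each of rank at most $R_{p,k}$, and one inverse of a positive definite $k\times k$ matrix. Block elimination finds the inverse at cost $O_\delta(k^{\omega+\delta})$, and $k^\omega\le R_{p,k}$. ∎

**Remark 2.1:** The proof uses the real field, through the fact that the inner product is nondegenerate on every $V_h$. Over the complex numbers the theorem is false. If $p$ is even and $L$ is a complex $p\times(p/2)$ matrix of full rank with $L'L=0$, then $I+LAL'$ is orthogonal for every skew symmetric $A$. This gives about $p^2/8$ degrees of freedom at no cost.

## 3. Degrees of Freedom from Correlation

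This section contains two general results, which are then applied to prove Theorem 1.1. Both are in the spirit of the quantitative Sard theorems of Yomdin and Comte (2004). What matters here is that neither involves the dimension of the input. The first uses the familiar rank bound for matrices near the identity; see Alon (2009).

**Proposition 3.1:** Suppose a program of type $(\Delta,r)$ takes values in $\mathcal F_{p,q}$ and has $\nu$ degrees of freedom. If $x_1,\dots,x_n$ lie in its image and are at least $\sqrt q/4p$ apart, then
$$\log n\le C(\nu+r)\log(p\Delta).$$

**Proof:** We may assume $n\ge2$. A comparison of volumes gives $n\le(9p)^{p^2}$, so $\ell=\lceil64p^2\log n\rceil$ is at most $Cp^5$. Define
$$h_i(x)=\big(1-\|x-x_i\|^2/4q\big)^\ell.$$
Then $h_i(x_i)=1$, and $0\le h_i(x_j)\le1/n$ for $j\ne i$. The matrix $(h_i(x_j))$ is strictly diagonally dominant, so the functions $h_i\circ\phi$ are linearly independent on $U$.

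Choose $t_0$ where $D\phi$ has its largest rank $\nu$. Choose a $\nu$-dimensional affine subspace $\mathcal A$ through $t_0$ along which $D\phi(t_0)$ is injective. By the constant rank theorem, $\phi(U_0)\subseteq\phi(\mathcal A\cap U)$ for some neighborhood $U_0$ of $t_0$. A linear combination of the $h_i\circ\phi$ that vanishes on $\mathcal A\cap U$ therefore vanishes on $U_0$. It then vanishes on $U$, because it is analytic and $U$ is connected.

So the $n$ functions remain independent on $\mathcal A\cap U$. By (1.2), after multiplication by $P_0^{2\ell}$ they are polynomials of degree at most $2\ell\Delta$ in the $\nu$ coordinates of $\mathcal A$ and the $r$ coordinates of $g$. Hence $n\le(1+2\ell\Delta)^{\nu+r}$. ∎

Call a random vector $\xi\in\mathbb R^N$ *subnormal* if $Ee^{\langle x,\xi\rangle}\le e^{\|x\|^2/2}$ for all $x$. This implies $E\|\xi\|^2\le N$. Proposition A.1 shows that $\sqrt{p/3}\,\Gamma$ is subnormal.

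Let $Z$ be standard normal in $\mathbb R^m$. If $f=\sum_kf_k$ is the Hermite expansion of a vector valued function, with $f_k$ the part of degree $k$, then
$$E\|Df(Z)\|^2=\sum_k kE\|f_k(Z)\|^2,\qquad E\|D^2f(Z)\|^2=\sum_k k(k-1)E\|f_k(Z)\|^2. \tag{3.1}$$

**Theorem 3.1:** Let $f:\mathbb R^m\to\mathbb R^N$ be weakly differentiable, and let $\xi$ be subnormal and coupled with $Z$ in any way. Suppose that $0<a\le1\le K$ and
$$E\|f(Z)\|^2\le N,\qquad E\|Df(Z)\|^2\le KN,\qquad E\langle f(Z),\xi\rangle\ge aN.$$
Then
$$E\|Df(Z)\|_*\ \ge\ \frac{a^4}{48K}\,N.$$

**Proof:** We smooth $f$, add noise, and bound the information that the result carries about $Z$ from both sides.

Put $\tau=a^2/4K$ and $\psi=\sum_ke^{-k\tau}f_k$, the Ornstein–Uhlenbeck smoothing of $f$. We have $(1-e^{-k\tau})^2\le k\tau$ and $ke^{-2k\tau}\le1/4\tau$. So (3.1) gives
$$E\|f-\psi\|^2\le a^2N/4,\qquad E\|D^2\psi\|^2\le K^2N/a^2, \tag{3.2}$$
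all functions being evaluated at $Z$. Mehler's formula and convexity give $E\|D\psi\|_*\le E\|Df\|_*$.

Let $Y=\psi(Z)+G$, where $G$ is standard normal in $\mathbb R^N$ and independent of $(Z,\xi)$. Then $E\|Y\|^2\le2N$, and $E\langle Y,\xi\rangle\ge aN/2$ by (3.2). Write $\mathcal I$ for mutual information. Under the product of $\mathcal L(Y)$ and $\mathcal L(\xi)$, the variable $\exp(\lambda\langle Y,\xi\rangle-\lambda^2\|Y\|^2/2)$ has mean at most 1. Take $\lambda=a/4$. The data processing inequality and the variational formula for relative entropy yield
$$\mathcal I(Z;Y)\ \ge\ \mathcal I(\xi;Y)\ \ge\ \lambda aN/2-\lambda^2N\ =\ a^2N/16. \tag{3.3}$$

For the upper bound, write $Z=n^{-1/2}(Z_1+\dots+Z_n)$ with the $Z_j$ *iid* standard normal. Let $Z_{-j}$ denote all of them except $Z_j$. By the chain rule and independence,
$$\mathcal I(Z;Y)=\sum_j\mathcal I(Z_j;Y,Z_1,\dots,Z_{j-1})\le\sum_j\mathcal I(Z_j;Y,Z_{-j})=n\,\mathcal I(Z_1;Y\mid Z_{-1}).$$
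The normal law has the largest entropy for a given covariance, so
$$\mathcal I(Z;Y)\le\frac n2\,E\log\det\big(I_N+\operatorname{Cov}(\psi(Z)\mid Z_{-1})\big). \tag{3.4}$$

Given $Z_{-1}$, expand $\psi(Z)$ in Hermite polynomials of $Z_1$. The linear part is $n^{-1/2}LZ_1$, where $L=E(D\psi(Z)\mid Z_{-1})$. Let $\rho$ be the sum of the parts of degree at least two. The covariance in (3.4) is then $LL'/n+\operatorname{Cov}(\rho\mid Z_{-1})$. Applying (3.1) in the variable $Z_1$ gives
$$E\|\rho\|^2\le E\|D^2\psi\|^2/2n^2.$$
For positive semidefinite $A_1,A_2$ we have $\log\det(I+A_1+A_2)\le\log\det(I+A_1)+\operatorname{tr}A_2$. Also $\log(1+x^2)\le x$ for $x\ge0$, so $\log\det(I+LL'/n)\le n^{-1/2}\|L\|_*$. Finally, $E\|L\|_*\le E\|Df\|_*$ by convexity. With (3.2), these facts turn (3.4) into
$$\mathcal I(Z;Y)\le\frac{\sqrt n}2\,E\|Df\|_*+\frac{K^2N}{4na^2}. \tag{3.5}$$

Choose $n=\lceil8K^2/a^4\rceil$. The last term of (3.5) is at most $a^2N/32$, and $\sqrt n\le3K/a^2$. Comparison with (3.3) gives the result. ∎

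**Example 3.1 (Application to Theorem 1.1):** Couple $X$ and $\Gamma$ optimally. By taking $\Gamma$ conditionally independent of $(\kappa,Z)$ given $X$, we may place all these variables on one space.

For (i), let $c_0$ be the constant in the hypothesis, and put $\nu_0=c_0\eta^2pq/\log(p\Delta)$. If $c_0\le\log2$, the hypothesis implies $\eta\ge1/p$. Let $\mathcal E$ be the event that $\phi_\kappa$ has at most $\nu_0$ degrees of freedom. For each such program, take a maximal $\sqrt q/4p$-separated subset of its image. Let $\mathcal N$ be the union of these sets and the zero matrix. Proposition 3.1 and the hypothesis give $\log|\mathcal N|\le Cc_0\eta^2pq$. By Proposition A.1 and the usual bound for a maximum of subnormal variables,
$$E\max_{x\in\mathcal N}\langle x,\Gamma\rangle\le\big(6(q/p)\log|\mathcal N|\big)^{1/2}\le\eta q/4,$$
once $c_0$ is small enough. This maximum is nonnegative, and on $\mathcal E$ the variable $\langle X,\Gamma\rangle$ exceeds it by at most $q/4p\le\eta q/4$. Since $\langle X,\Gamma\rangle\le q$ always,
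$$\eta q\le E\langle X,\Gamma\rangle\le\eta q/2+q\Pr(\mathcal E^c).$$
Thus $\Pr(\mathcal E^c)\ge\eta/2$. On $\mathcal E^c$, (1.3) gives $S\ge(\nu_0/pq)^2\underline R_{p,q}/512$, and (i) follows.

For (ii), apply Theorem 3.1 with $N=pq$, $f=\sqrt p\,F$, $\xi=\sqrt{p/3}\,\Gamma$ and $a=\eta/\sqrt3$. Let $\nu(Z)$ be the rank of $Df(Z)$. Since $\|Df\|_*\le\nu^{1/2}\|Df\|$, the Cauchy–Schwarz inequality gives
$$E\,\nu(Z)\ge\frac{(E\|Df\|_*)^2}{KN}\ge c\,\eta^8K^{-3}N.$$
Two weakly differentiable maps have the same derivative almost everywhere on the set where they agree. So $DF=D\phi_i$ almost everywhere on $\{\kappa=i\}$. By (1.3), $S\ge(\nu(Z)/N)^2\underline R_{p,q}/512$ almost surely. Jensen's inequality now gives (ii). ∎

## 4. Generators That Are Only Nearly Orthogonal

In this section $q=p$. The limit (2.3) magnifies errors, so it cannot be used when orthogonality is approximate. An average over a compact group takes its place.

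Let $M(A_1,A_2)=A_1'A_2$. Then $\|M\|^2=p^3$, and the condition defining $R_p^*$ reads $\|\Theta-M\|\le\|M\|/2$. The group $\mathcal O_p\times\mathcal O_p\times\mathcal O_p$ acts on bilinear maps by
$$(g\Theta)(A_1,A_2)=g_1\,\Theta(g_0'A_1g_1,\ g_0'A_2g_2)\,g_2',\qquad g=(g_0,g_1,g_2).$$
This action preserves rank and inner products. The next result is Maurey's sampling argument applied to an orbit.

**Proposition 4.1:** Suppose $\langle\Theta,M\rangle=\|M\|^2$ and $\|\Theta\|\le b\|M\|$. Let $\bar\Theta$ be the average of $n$ independent copies of $g\Theta$, with $g$ Haar distributed. Then
$$E\|\bar\Theta-M\|^2\le b^2\|M\|^2/n, \tag{4.1}$$
and for fixed $A_1,A_2$,
$$E\|\bar\Theta(A_1,A_2)-A_1'A_2\|^2\le b^2\|A_1\|_{op}^2\|A_2\|^2/n. \tag{4.2}$$

**Proof:** The space of bilinear maps is the tensor product of three copies of $\mathbb R^p\otimes\mathbb R^p$, each acted on by one factor of the group. In each copy the invariant vectors are the multiples of the identity. So the invariant bilinear maps are the multiples of $M$. Averaging over the group is the orthogonal projection onto them, whence $E(g\Theta)=M$. This gives (4.1).

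Given $g_0$ and $g_2$, the matrix $g_0'A_1g_1$, viewed as a vector, has second moment matrix at most $p^{-1}\|A_1\|_{op}^2I$. The second moment matrix of $g_0'A_2g_2$ is $p^{-2}\|A_2\|^2I$. Hence
$$E\|(g\Theta)(A_1,A_2)\|^2\le p^{-3}\|\Theta\|^2\|A_1\|_{op}^2\|A_2\|^2,$$
and (4.2) follows. ∎

We also need a Bernstein inequality. The rotation argument is known; compare Eskenazis and Ivanisvili (2020).

**Proposition 4.2:** Let $F$ be a matrix valued polynomial of degree at most $n$, and let $Z,u,v$ be independent standard normal vectors. Then
$$E\|D^2F(Z)(u,v)\|_*\le n^2E\|F(Z)\|_*.$$

**Proof:** The function $h(\theta)=F(Z\cos\theta+u\sin\theta)$ is a trigonometric polynomial of degree at most $n$. M. Riesz's interpolation formula (Zygmund (1959, Chapter X)) expresses its derivative at zero as $\sum_kc_kh(\theta_k)$, with fixed nodes $\theta_k$ and $\sum_k|c_k|=n$. Each $h(\theta_k)$ has law $\mathcal L(F(Z))$, so $E\|DF(Z)u\|_*\le nE\|F(Z)\|_*$. Apply this again to $z\mapsto DF(z)u$ with $u$ fixed, and then average over $u$. ∎

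**Proof of Theorem 1.2(i):** Let $X=\phi(Z)$ have cost $s$, and put $J=D\phi(Z)$ and $H=D^2\phi(Z)$. Under an optimal coupling, $E\|X\|^2\le4p$ and $E\langle X,\Gamma\rangle\ge p/2$. Use (3.1), and then Theorem 3.1 with $N=p^2$, $f=\sqrt p\,\phi/2$, $\xi=\sqrt{p/3}\,\Gamma$, $K=d$ and $a=1/7$. We obtain
$$E\|J\|^2\le4dp,\qquad E\|H\|^2\le4d^2p,\qquad E\|J\|_*\ge c_1p^{3/2}/d. \tag{4.3}$$

Let $Q$ be a measurably chosen orthogonal matrix nearest to $X$, so that $E\|X-Q\|^2\le\varepsilon^2p$. Let $\Pi:\mathbb R^m\to\mathbb R^{p\times p}$ be the partial isometry in the polar decomposition of $J$, and let $\Pi^*$ be its adjoint. Thus $\langle J,\Pi\rangle=\|J\|_*$. Take independent standard normal $u,v\in\mathbb R^m$, independent of $Z$, and set
$$V=(\Pi u)'(\Pi v).$$
Given $Z$, the normal matrix $\Pi u$ has covariance at most the identity. It is therefore a conditional expectation of a standard normal matrix, and
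$$E(\|\Pi u\|_{op}^2\mid Z)\le Cp. \tag{4.4}$$
We take the inner product of (2.1) with $V$ and examine the expectation of each term.

*The left side.* Put $F=\phi'\phi-I$. The identity $F(Z)=X'(X-Q)+(X-Q)'Q$ gives $E\|F(Z)\|_*\le3\varepsilon p$. By Proposition 4.2, $E\|D^2F(Z)(u,v)\|_*\le12d^2\varepsilon p$. The first and second moments of a seminorm of a centered normal vector are equivalent (Ledoux and Talagrand (1991, Chapter 3)). So for two such seminorms, the mean of the product is at most $C$ times the product of the means. Using this first in $u$ and then in $v$, together with (4.4), we get
$$|E\langle D^2F(u,v),V\rangle|\le E\big(\|D^2F(u,v)\|_*\|\Pi u\|_{op}\|\Pi v\|_{op}\big)\le Cd^2\varepsilon p^2.$$

*The first term on the right.* Let $\Lambda=E((Ju)(\Pi u)'\mid Z)$, a $p\times p$ matrix with trace $\|J\|_*$. Then
$$E\big(\langle(Ju)'(Jv),V\rangle\mid Z\big)=\operatorname{tr}\Lambda\Lambda'\ge\|J\|_*^2/p.$$
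By (4.3), the expectation is at least $c_1^2p^2/d^2$.

*The second term.* The numbers $\gamma_{ij,kl}=E((Ju)_{ij}(\Pi u)_{kl}\mid Z)$ are the entries of $J\Pi^*$. We have
$$\big|E\big(\langle(Jv)'(Ju),V\rangle\mid Z\big)\big|=\Big|\sum_{i,j,k,l}\gamma_{il,kj}\gamma_{ij,kl}\Big|\le\|J\Pi^*\|^2\le\|J\|^2.$$
So this term contributes at most $4dp$ in absolute value.

*The last two terms.* They have the same expectation, as one sees by interchanging $u$ and $v$. Replacing $X$ by $Q$ changes each of them by at most
$$E\big(\|X-Q\|\,\|H(u,v)\|\,\|V\|_{op}\big)\le Cp\,E\big(\|X-Q\|\,\|H\|\big)\le Cd\varepsilon p^2.$$

When $\varepsilon+1/p\le cd^{-4}$ with $c$ small, these estimates combine to give
$$-E\langle Q'H(u,v),V\rangle\ge c_1^2p^2/4d^2. \tag{4.5}$$
Define
$$\Theta_Z(A_1,A_2)=-Q'H(\Pi^*A_1,\Pi^*A_2).$$
This map has rank at most $2s$ by Proposition 2.1. The left side of (4.5) equals $E\langle\Theta_Z,M\rangle$. On the other hand, $\|\Theta_Z\|\le\|H\|$, so $E\|\Theta_Z\|\,\|M\|\le2dp^2$. Hence there is a point $z$ with
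$$\langle\Theta_z,M\rangle\ge cd^{-3}\|\Theta_z\|\,\|M\|>0.$$
A multiple of $\Theta_z$ satisfies the hypotheses of Proposition 4.1 with $b=Cd^3$. Take $n=\lceil4b^2\rceil$ in (4.1). Some value of $\bar\Theta$ is then within $\|M\|/2$ of $M$, and so $R_p^*\le2sn\le Cd^6s$. ∎

**Proof of Theorem 1.2(ii):** A map $\Theta$ attaining $R_p^*$ has $\langle\Theta,M\rangle\ge\|M\|^2/2$ and $\|\Theta\|\le3\|M\|/2$. After rescaling, Proposition 4.1 applies with $b=3$. Choose integers $n$ and $\ell$, put $\theta=3/\sqrt n$, and assume $\zeta=\theta+2^{-\ell}\le1$.

Given matrices $A$ and $Y_0$, define $Y_j=\bar\Theta_j(A',Y_{j-1})$, where the $\bar\Theta_j$ are independent copies of $\bar\Theta$. Let $|\cdot|_2$ denote the root mean square norm over these copies. By (4.2) and induction,
$$|Y_j|_2\le(2\|A\|_{op})^j\|Y_0\|,\qquad |Y_j-A^jY_0|_2\le\theta\,(2\|A\|_{op})^j\|Y_0\|.$$
Adding the tail of the exponential series, we find
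$$\Big|\sum_{j=0}^{\ell}Y_j/j!-e^AY_0\Big|_2\le\zeta\,e^{2\|A\|_{op}}\|Y_0\|.$$

Let $\Sigma_1,\Sigma_2$ and $t_0$ be as in Section A.2. Apply this procedure with $A=t_0\Sigma_2$ and $Y_0=I$. Apply it again, with fresh copies, to $A=t_0\Sigma_1$ and the matrix just obtained. Call the result $X$. The exponential moments of $\|\Sigma_j\|_{op}$ are bounded uniformly in $p$, so
$$E\|X-e^{t_0\Sigma_1}e^{t_0\Sigma_2}\|^2\le C\zeta^2p.$$
Fix values of the $\bar\Theta_j$ for which this bound still holds. Then $X$ is the output of a polynomial generator of degree $2\ell$ and cost at most $2\ell nR_p^*$. Take $n=\lceil C\varepsilon^{-2}\rceil$ and $\ell=\lceil C\log(1/\varepsilon)\rceil$. Proposition A.2 gives $\mathcal W(X)\le\varepsilon\sqrt p$ for all large $p$. ∎

# Appendix

Two facts about random matrices were used above. Both come from standard arguments.

**Section A.1:** The following comparison with a normal matrix is of the kind studied by Tropp (2012).

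**Proposition A.1:** The matrix $\sqrt{p/3}\,\Gamma$ is subnormal.

**Proof:** A standard normal $p\times q$ matrix can be written $G=\Gamma(G'G)^{1/2}$ with independent factors. By invariance, $E(G'G)^{1/2}=\alpha I_q$. Here $\alpha=E\sigma$, where $\sigma$ is a uniformly chosen singular value of $G$. We have $E\sigma^2=p$ and $E\sigma^4=p(p+q+1)\le3p^2$. Hölder's inequality gives $\alpha^2\ge(E\sigma^2)^3/E\sigma^4\ge p/3$. Since $E(G\mid\Gamma)=\alpha\Gamma$, Jensen's inequality shows that $\alpha\Gamma$ is subnormal. The same is then true of any smaller positive multiple of $\Gamma$. ∎

**Section A.2:** Let $q=p$. Let $\Sigma_1,\Sigma_2$ be independent skew symmetric matrices with *iid* $N(0,1/p)$ entries above the diagonal. The spectral distribution of $i\Sigma_j$ converges in probability to the semicircle law $\mu$ on $[-2,2]$. The Fourier transform of $\mu$ is $J_1(2t)/t$, with $J_1$ the Bessel function. Let $t_0$ be its first positive zero.

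**Proposition A.2:** Let $h(\Sigma)$ be either $e^{t_0\Sigma}$ or $(I-\sqrt2\,\Sigma)(I+\sqrt2\,\Sigma)^{-1}$, and let $X=h(\Sigma_1)h(\Sigma_2)$. Then $\mathcal W(X)=o(\sqrt p)$.

**Proof:** Each factor is orthogonal, and its limiting spectral distribution has mean zero. In the second case this holds because $\int(1+2x^2)^{-1}\mu(dx)=1/2$. The factors are independent and invariant in law under orthogonal conjugation, so they are asymptotically free (Collins and Śniady (2006)). Alternating products of centered free variables have trace zero. Hence $p^{-1}E\operatorname{tr}X^j\to0$ for every $j\ge1$. The Gaussian Poincaré inequality shows that the variance of $p^{-1}\operatorname{tr}X^j$ also tends to zero.

So the spectral distribution of $X$ converges in probability to the uniform law on the circle. The same is true of $\Gamma$ (Diaconis and Shahshahani (1994)). Put both matrices in block diagonal canonical form, with the rotation angles in increasing order. The two forms are at root mean square distance $o(\sqrt p)$. Conjugating both by one independent Haar matrix gives the required coupling. ∎

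The second choice of $h$ gives the generator promised after Theorem 1.1. By Cramer's rule it has type $(2p,0)$. For skew symmetric $A$ we have $(I+A)^{-1}=(I-A)(I+A'A)^{-1}$, so it can be evaluated in $p^{\omega+o(1)}$ operations, even when affine ones are counted. The derivative of $A\mapsto(I-A)(I+A)^{-1}$ in the direction $A_1$ is $-2(I+A)^{-1}A_1(I+A)^{-1}$, whose norm is at most $2\|A_1\|$. Each of the two factors thus contributes at most $8p$ to $E\|DF(Z)\|^2$, and we may take $K=16$.
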